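\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}

\newcommand{\T}{\mathbb{T}}
\newcommand{\Auni}{\mathtt{A}_{\mathit{universal}}}
\newcommand{\Amem}{\mathtt{A}_{\mathit{memory}}}
\newcommand{\Apar}{\mathtt{A}_{\mathit{pareto}}}
\newcommand{\Acord}{\mathtt{A}_{\mathit{cord}}}
\newcommand{\Aopt}{\mathtt{A}^{\star}}
\newcommand{\ceil}[1]{\left\lceil #1\right\rceil}
\newcommand{\floor}[1]{\left\lfloor #1\right\rfloor}

\title{Short Proofs for Parallel Search with no Coordination}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A treasure is hidden in a box drawn from a known distribution, and $k\geq 2$
agents look for it by running independent copies of one randomized algorithm.
Korman and Rodeh bounded the expected search time of two algorithms that use
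only the order of the boxes, found an optimal algorithm for every
distribution, and determined the asymptotic price of not coordinating for
Pareto distributions, $p(x)\propto x^{-b}$ with $0<b<1$, as the number of
boxes grows. We give short, self-contained proofs of all these results.

The main simplification is in the Pareto theorem, where we fit a distribution
to the algorithm. Sampling without repetition from a growing window of boxes
is \emph{exactly} optimal for a distribution that can be read off the window
sizes, provided that the window is not exhausted before the last step. For the
window of Korman and Rodeh this distribution is almost the Pareto one. The
upper and lower bounds follow together, with no continuous relaxation. For the
two order-based algorithms, one telescoping sum gives the known bounds with
smaller additive terms.
\end{abstract}

\section{Introduction}

We study the parallel Bayesian search problem of Korman and Rodeh \cite{KR17}.
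Boxes are numbered $1,2,\ldots$, and box $x$ holds the treasure with
probability $p(x)$, where $p$ is non-increasing and has finite mean. Let
$M\leq\infty$ be the number of boxes of positive probability. In every step
each of $k\geq2$ agents checks one box, and the search ends when some agent
checks the right one.

Agents that coordinate can check the boxes in order, $k$ at a time. This
algorithm, $\Acord$, reaches box $x$ at time $\ceil{x/k}$. In a
\emph{non-coordinating} algorithm the agents all follow the same rule, with
independent coins and no communication. Write $\T(A,x)$ for the expected time
that algorithm $A$ needs when the treasure is in box $x$, and let
\[
\T_p(A)=\sum_x p(x)\,\T(A,x).
\]
We use the same notation for weights that do not sum to $1$, and omit the
subscript when it is $p$. The question is how $\T(A)$ compares with
$\T(\Acord)$ for non-coordinating $A$.

\subsection{Our Results}

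There are four theorems in \cite{KR17}. We prove all four, for the same
algorithms and under the same numbers, and assume no lemma from earlier work.

The first two algorithms work in phases of two steps. In phase $t$ of $\Auni$,
an agent draws a uniformly random pair of distinct boxes among those in
$\{1,\ldots,(k+1)t\}$ that it has not yet checked. In phase $t$ of $\Amem$, it
makes two independent uniform draws from $\{1,\ldots,kt\}$.

\begin{theorem}\label{thm:uni}
$\T(\Auni)\leq 4\bigl(1-\frac1{k+1}\bigr)^2\bigl(\T(\Acord)+1\bigr)$.
\end{theorem}

\begin{theorem}\label{thm:mem}
$\T(\Amem)\leq 4\,\T(\Acord)$.
\end{theorem}

The additive terms are $10$ and $2$ in \cite{KR17}, and here they are less
than $4$ and $0$. The original proofs estimate each tail probability by an
inequality of Gamma-function type, treat $k=2$ separately for $\Auni$, and
then compare a sum with an integral. We sum the tail directly from its
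recurrence.

Algorithm $\Aopt$, recalled in Section~\ref{sec:opt}, uses the values of $p$.

\begin{theorem}\label{thm:opt}
For finite or infinite $M$, every non-coordinating algorithm $A$ has
$\T(A)\geq\T(\Aopt)$.
\end{theorem}

For finite $M$, let $r=r_{b,M}$ be the distribution on $\{1,\ldots,M\}$
proportional to $x^{-b}$, and put $\sigma=b/(b+k-1)$. In step $t$ of $\Apar$,
an agent checks a uniformly random unchecked box among the first
$\min(M,\floor{t/\sigma})$.

\begin{theorem}\label{thm:par}
Fix $k\geq2$ and $0<b<1$. Then
\[
\lim_{M\to\infty}\frac{\T_r(\Apar)}{\T_r(\Acord)}
= k\sigma(2-\sigma)+\frac{k}{k+1}(2-b)(1-\sigma)^2 .
\]
For any non-coordinating algorithms, one for each $M$, the lower limit of the
corresponding ratio is at least this value.
\end{theorem}

This theorem accounts for most of the work in \cite{KR17}. Its lower bound is
proved there by relaxing algorithms to functions of two real variables,
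solving a variational problem on a general measure space, rescaling, and
removing a cutoff at the singularity of $x^{-b}$. A separate argument with
specially chosen Riemann sums then compares $\Apar$ with the continuous
optimum (Appendices D, F and G of that paper).

Our proof uses none of these steps, because it never computes an optimum for
$r$. We ask instead for which weights $\Apar$ is optimal. The answer is given
by an explicit product (Lemma~\ref{lem:window}), and equals
$x^{-b}(1+O(1/x))$. Replacing these weights by $x^{-b}$ has a negligible
effect, and both bounds follow.

The method also gives a sharper statement, which is not needed for
Theorems~\ref{thm:uni}--\ref{thm:par}. In Appendix~\ref{apx} we show that for
fixed $k$ and $0<b\leq1$, Algorithm $\Apar$ is optimal up to an additive
constant independent of $M$.

\subsection{Related work}

Fraigniaud, Korman and Rodeh \cite{FKR16} studied non-coordinating search for
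an adversarially placed treasure. Algorithm $\Auni$, the description of an
algorithm by the probabilities $A(x,t)$ used below, and the form of the
optimal such probabilities all come from their paper. The Bayesian results
appeared in \cite{KR17}, and the two lines of work were continued in the
journal article \cite{FKR19}. Our comparisons of proofs refer to the arXiv
texts cited here, and not to that article. An earlier preprint \cite{KR16}
treats an objective equivalent to the Pareto case $b=1$, also by continuous
relaxation.

Other routes to Theorem~\ref{thm:opt} are known when $M$ is finite. Collet and
Korman \cite{CK18} prove that the first step of $\Aopt$ is optimal by
compactness and an exchange argument. Korman and Rodeh \cite{KR19} show that
$\Aopt$ is an equilibrium of a game in which a box has value
$p(x)A(x,t)^{k-1}$, and derive its optimality from a theorem on the equilibria
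of that game.

Our Lemma~\ref{lem:main} uses the same values. It is an instance of the
classical sufficiency of Lagrange multipliers, see Everett \cite{Ev63} and, in
search theory, Stone \cite[Chapter~II]{St75}, and we claim no novelty for it.
Likewise, the telescoping in Lemma~\ref{lem:tail} is the usual proof of
Raabe's convergence test, and the summation behind \eqref{eq:time} has a
continuous counterpart in \cite{FKR16,KR17}. What we have not seen before is
the exact optimality of general window algorithms, and its use in place of the
continuous problem.

\section{Only the Order is Known}

Both Theorem~\ref{thm:uni} and Theorem~\ref{thm:mem} come from the following
lemma.

\begin{lemma}\label{lem:tail}
Let $A$ be a non-coordinating algorithm with phases of two steps. Fix a box
$x$, an integer $s\geq1$ and a real $a>1$. Suppose that in each phase
$t\geq s$, an agent that has not yet checked $x$ misses it with probability at
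most $(1+\frac a{kt})^{-1}$. Then $\T(A,x)\leq 2as/(a-1)$.
\end{lemma}

\begin{proof}
Let $P_t$ be the probability that no agent checks $x$ in the first $t$ phases.
Since $(1+\frac a{kt})^k\geq1+\frac at$, for $t\geq s$ we have
$(t+a)P_t\leq tP_{t-1}$, that is,
\[
(a-1)P_t\leq tP_{t-1}-(t+1)P_t .
\]
The right side telescopes, so $(a-1)\sum_{t\geq s}P_t\leq sP_{s-1}\leq s$. The
expected number of phases is therefore
$\sum_{t\geq0}P_t\leq s+s/(a-1)=as/(a-1)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:uni}]
Box $x$ is available from phase $s=\ceil{x/(k+1)}$ on. In phase $t$ an agent
takes two out of $(k+1)t-2(t-1)=(k-1)t+2$ boxes, and misses a given one with
probability $(1+\frac2{(k-1)t})^{-1}$. Lemma~\ref{lem:tail} with $a=2k/(k-1)$
gives
\[
\T(\Auni,x)\leq\frac{4k}{k+1}\ceil{\frac x{k+1}}
\leq\frac{4k(x+k)}{(k+1)^2}
\leq\frac{4k^2}{(k+1)^2}\left(\ceil{\frac xk}+1\right).
\]
Now average over $x$.
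\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:mem}]
From phase $s=\ceil{x/k}$ on, an agent misses $x$ in phase $t$ with
probability $(1-\frac1{kt})^2\leq(1+\frac1{kt})^{-2}\leq(1+\frac2{kt})^{-1}$.
Lemma~\ref{lem:tail} with $a=2$ gives $\T(\Amem,x)\leq4\ceil{x/k}$, and we
average again.
\end{proof}

\section{The Distribution is Known}

\subsection{Preliminaries}

From now on all algorithms other than $\Acord$ are non-coordinating, $x$
ranges over the positive integers up to $M$, and $t$ over the non-negative
integers. Let $A(x,t)$ be the probability that a single agent running $A$,
when left uninterrupted, does not check $x$ in its first $t$ steps. The agents
are independent, and each checks at most $t$ boxes in $t$ steps. Hence
\begin{equation}\label{eq:basic}
\T(A,x)=\sum_t A(x,t)^k,
\qquad
\sum_x\bigl(1-A(x,t)\bigr)\leq t .
\end{equation}

\subsection{Main Lemma}

Let $v(x)$ be positive weights with a finite sum. Call an algorithm $B$
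\emph{balanced for $v$} if in each step $t\leq M$ an agent checks a box
$x\leq M$ that it has not checked before, and for each $t<M$ there is a number
$\lambda(t)>0$ such that
\begin{equation}\label{eq:bal}
B(x,t)^{k-1}=\min\bigl(1,\lambda(t)/v(x)\bigr)\qquad\text{for all }x .
\end{equation}

\begin{lemma}\label{lem:main}
If $B$ is balanced for $v$, then for every algorithm $A$ and every $t$,
\[
\sum_x v(x)A(x,t)^k\geq\sum_x v(x)B(x,t)^k .
\]
In particular, $\T_v(A)\geq\T_v(B)$.
\end{lemma}

\begin{proof}
For $t\geq M$ the right side is $0$. Fix $t<M$ and drop the arguments $x,t$.
Where $v\geq\lambda$ we have $vB^{k-1}=\lambda$. Elsewhere $B=1$, so that
$vB^{k-1}<\lambda$ and $A-B\leq0$. Therefore
\begin{equation}\label{eq:first}
\sum_x vB^{k-1}(A-B)\geq\lambda\sum_x(A-B)\geq0,
\end{equation}
the last step because $\sum_x(1-A)\leq t=\sum_x(1-B)$. By convexity,
$A^k-B^k\geq kB^{k-1}(A-B)$. Multiply this by $v$ and sum over $x$.
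\end{proof}

\subsection{Optimal Algorithm}\label{sec:opt}

We recall the definition of $\Aopt$. Put $q(x)=p(x)^{-1/(k-1)}$, and for
$0<\alpha\leq1/q(1)$ consider $\sum_x\max(0,1-\alpha q(x))$. This sum is
locally finite, since $q(x)\to\infty$ if $M=\infty$. It is thus continuous in
$\alpha$, and it decreases strictly from the limit $M$ to the value $0$. For
$t<M$ let $\alpha(t)$ be the point where it equals $t$, and for finite $M$ let
$\alpha(M)=0$. Then
\[
L(x,t)=\min\bigl(1,\alpha(t)q(x)\bigr)
\]
is non-increasing in $t$, with $L(x,0)=1$ and $\sum_x(1-L(x,t))=t$. In step
$t\leq M$ of $\Aopt$, an agent picks one box, giving each unchecked $x$ the
probability
\[
h_t(x)=1-\frac{L(x,t)}{L(x,t-1)}=
\begin{cases}
1-\alpha(t)/\alpha(t-1)&\text{if }L(x,t-1)<1,\\
\max\bigl(0,1-\alpha(t)q(x)\bigr)&\text{otherwise.}
\end{cases}
\]

\begin{proof}[Proof of Theorem~\ref{thm:opt}]
We show by induction that the rule is well defined and that
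$\Aopt(x,t)=L(x,t)$. This is clear for $t=0$, so assume it for $t-1$. Almost
surely, the $t-1$ boxes already checked all have $L(x,t-1)<1$, and $h_t$ takes
a single value on such boxes. The sum of $h_t$ over the unchecked boxes is
therefore the same for every history. So it equals its expectation,
\[
\sum_x L(x,t-1)h_t(x)=\sum_x\bigl(L(x,t-1)-L(x,t)\bigr)=1 .
\]
Thus step $t$ is well defined and checks a new box, and
$\Aopt(x,t)=L(x,t-1)(1-h_t(x))=L(x,t)$.

It follows that $\Aopt$ is balanced for $p$, with
$\lambda(t)=\alpha(t)^{k-1}$, and Lemma~\ref{lem:main} applies.
\end{proof}

\subsection{Window Algorithms}

We now use Lemma~\ref{lem:main} in the other direction, starting from an
algorithm and finding its weights. Let $M$ be finite, and take integers
$0=w(0)\leq w(1)\leq\cdots\leq w(M)=M$ with $w(t)>t$ for $0<t<M$. In step $t$
of the \emph{window algorithm} $W$, an agent checks a uniformly random
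unchecked box of $\{1,\ldots,w(t)\}$. Write
\[
s(x)=\min\{t: w(t)\geq x\},\qquad n(t)=w(t)-t
\]
for the step at which $x$ enters the window, and for the number of unchecked
boxes left in the window after step $t$. Choose any $\lambda(0)>0$, and for
$t<M$ define
\begin{equation}\label{eq:weights}
\lambda(t)=\lambda(0)\prod_{i=1}^t\left(\frac{n(i)}{n(i)+1}\right)^{k-1},
\qquad
v(x)=\lambda\bigl(s(x)-1\bigr).
\end{equation}

\begin{lemma}\label{lem:window}
The window algorithm $W$ is balanced, and hence optimal, for these weights.
Moreover,
\begin{equation}\label{eq:time}
\T_v(W)=\sum_x s(x)v(x)+\sum_{t<M}n(t)\lambda(t).
\end{equation}
\end{lemma}

\begin{proof}
Let $t<M$, and note that $\lambda$ is positive and decreasing. If $t<s(x)$,
then $W(x,t)=1$ and $\lambda(t)\geq v(x)$. If $t\geq s(x)$, then, as step $i$
chooses among $n(i)+1$ boxes,
\[
W(x,t)^{k-1}=\prod_{i=s(x)}^t\left(\frac{n(i)}{n(i)+1}\right)^{k-1}
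=\frac{\lambda(t)}{v(x)}\leq1 .
\]
This is \eqref{eq:bal}. Next, split $\T_v(W)=\sum_{t<M}\sum_x v(x)W(x,t)^k$
into the same two cases. The terms with $t<s(x)$ add up to $\sum_x s(x)v(x)$.
For each $t$, the remaining terms add up to
$\lambda(t)\sum_{x\leq w(t)}W(x,t)=\lambda(t)n(t)$.
\end{proof}

For example, take $k=2$, $M=4$ and windows of sizes $2,4,4,4$. With
$\lambda(0)=1$, the values of $\lambda$ are $1,\frac12,\frac13,\frac16$, and
$v=(1,1,\frac12,\frac12)$. So this algorithm is optimal for
$p=(\frac13,\frac13,\frac16,\frac16)$, and its expected time is
$(4+\frac43)/3=\frac{16}9$.

\section{Pareto Distributions}

Fix $k\geq2$ and $0<b\leq1$. Implied constants depend only on $k$ and $b$, and
$\sim$ means that the ratio tends to $1$ as $M\to\infty$. Since
$1/\sigma=1+(k-1)/b\geq2$, Algorithm $W=\Apar$ is a window algorithm. Its entry
times are $s(x)=\ceil{\sigma x}$, and its window stops growing at step
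$m=\ceil{\sigma M}$.

\subsection{Weights and Running Time}

\begin{claim}\label{clm:weights}
For a suitable $\lambda(0)$, the weights $v(x)$ do not depend on $M$, and
\[
\lambda(t)=(t/\sigma)^{-b}\bigl(1+O(1/t)\bigr)\quad(1\leq t<m),
\qquad
v(x)=x^{-b}\bigl(1+O(1/x)\bigr).
\]
\end{claim}

\begin{proof}
For $1\leq i<m$ we have $n(i)=\floor{(k-1)i/b}$, whatever $M$ is. The
logarithm of the $i$-th factor in \eqref{eq:weights} is then
$-(k-1)\log(1+1/n(i))=-b/i+O(1/i^2)$. Summing, for $1\leq t<m$,
\[
\log\bigl(\lambda(t)/\lambda(0)\bigr)=-b\log t+c+O(1/t)
\]
with a constant $c=c(k,b)$. Take $\lambda(0)=\sigma^be^{-c}$. The statements
about $v$ follow because $s(x)-1=\sigma x+O(1)$ and $s(x)-1<m$. The boundedly
many $x$ with $s(x)=1$ affect only the implied constant.
\end{proof}

\begin{claim}\label{clm:value}
$\T_v(W)\sim UM^{2-b}$, where
$U=\dfrac{\sigma(2-\sigma)}{2-b}+\dfrac{(1-\sigma)^2}{k+1}$.
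\end{claim}

\begin{proof}
For $t<m$ we have $n(t)=(1-\sigma)t/\sigma+O(1)$. For $m\leq t<M$ we have
$n(t)=M-t$, so the product \eqref{eq:weights} telescopes from
$\lambda(m-1)=v(M)$ to
$\lambda(t)=v(M)\bigl(\frac{M-t}{M-m+1}\bigr)^{k-1}$. By
Claim~\ref{clm:weights}, formula \eqref{eq:time} therefore consists of three
sums of powers:
\begin{align*}
\sum_x s(x)v(x)
&\sim\sigma\sum_{x\leq M}x^{1-b}
\sim\frac{\sigma}{2-b}\,M^{2-b},\\
\sum_{1\leq t<m}n(t)\lambda(t)
&\sim(1-\sigma)\sum_{1\leq t<m}(t/\sigma)^{1-b}
\sim\frac{\sigma(1-\sigma)}{2-b}\,M^{2-b},\\
\sum_{m\leq t<M}n(t)\lambda(t)
&=\frac{v(M)}{(M-m+1)^{k-1}}\sum_{j=1}^{M-m}j^k
\sim\frac{(1-\sigma)^2}{k+1}\,M^{2-b}.
\end{align*}
The three coefficients add up to $U$.
\end{proof}

\subsection{Lower and Upper Bounds}

\begin{proof}[Proof of Theorem~\ref{thm:par}]
Normalization cancels in the ratios, so we may replace $r$ by $u(x)=x^{-b}$.
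By Claim~\ref{clm:weights},
\[
D=\sum_x|u(x)-v(x)|=\sum_x O(x^{-1-b})=O(1).
\]
Since $W$ ends within $M$ steps, $|\T_u(W)-\T_v(W)|\leq MD$. For an arbitrary
algorithm $A$, keep only the first $M$ steps in \eqref{eq:basic} and apply
Lemmas~\ref{lem:main} and~\ref{lem:window} to each of them:
\[
\T_u(A)\geq\sum_{t<M}\sum_x u(x)A(x,t)^k
\geq\sum_{t<M}\sum_x v(x)A(x,t)^k-MD
\geq\T_v(W)-MD .
\]
As $b<1$, we have $MD=o(M^{2-b})$. So by Claim~\ref{clm:value}, both $\T_u(W)$
and $\inf_A\T_u(A)$ are asymptotic to $UM^{2-b}$. Finally,
\begin{equation}\label{eq:cord}
\T_u(\Acord)=\sum_x x^{-b}\ceil{x/k}\sim\frac{M^{2-b}}{k(2-b)},
\end{equation}
and $k(2-b)U$ is the value in the theorem.
\end{proof}

\appendix

\section{Optimality up to an Additive Constant}\label{apx}

Because $\Apar$ is exactly optimal for $v$, what it loses on nearby weights is
of second order in the perturbation. This sharpens Theorem~\ref{thm:par}. It
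also covers $b=1$, a case left as a conjecture in a footnote of \cite{KR17}.
The limit there is $(3k-1)/(k+1)$, the constant obtained in \cite{KR16}.

\begin{theorem}\label{thm:add}
Fix $k\geq2$ and $0<b\leq1$. There is a constant $C=C(k,b)$ such that
$\T_r(\Apar)\leq\T_r(A)+C$ for every finite $M$ and every non-coordinating
algorithm $A$. Also, both statements of Theorem~\ref{thm:par} hold for $b=1$.
\end{theorem}

\begin{proof}
Keep the notation $W,u,v,\lambda,m$, and let $H=\sum_x x^{-b}$, so that $r=u/H$
and $H\geq M^{1-b}$. By \eqref{eq:bal}, $v(x)W(x,t)^k\leq\lambda(t)$. Hence, by
Claim~\ref{clm:weights}, uniformly in $x$,
\begin{equation}\label{eq:box}
v(x)\,\T(W,x)\leq\sum_{t<M}\lambda(t)\leq\sum_{t<m}\lambda(t)+Mv(M)=O(H).
\end{equation}

Let $\theta(x)=(v(x)/u(x))^{1/(k-1)}$, and fix $t<M$. The tangent to
$z\mapsto z^k$ at $z=\theta W$ gives
\[
uA^k\geq k\,vW^{k-1}A-(k-1)\,\theta\,vW^k .
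\]
By \eqref{eq:first}, $\sum_x vW^{k-1}A\geq\sum_x vW^k$. Since
$u=\theta^{1-k}v$, we obtain
\[
\sum_x u\,(W^k-A^k)\leq\sum_x g(\theta)\,vW^k,
\qquad
g(\theta)=\theta^{1-k}+(k-1)\theta-k .
\]
Here $g(1)=g'(1)=0$, and $\theta(x)=1+O(1/x)$ is positive and independent of
$M$. So $g(\theta(x))=O(1/x^2)$. Summing over $t<M$ and using \eqref{eq:box},
\[
\T_u(W)-\T_u(A)\leq\sum_x O(1/x^2)\,v(x)\,\T(W,x)=O(H).
\]
Dividing by $H$ proves the first statement.

Now let $b=1$. Claim~\ref{clm:weights} and \eqref{eq:box} give
$|\T_u(W)-\T_v(W)|\leq\sum_x O(H/x)=O(H^2)=o(M)$. By the first statement and
Claim~\ref{clm:value}, both $\T_u(W)$ and $\inf_A\T_u(A)$ are asymptotic to
$UM$. Estimate \eqref{eq:cord} holds for $b=1$ too, and completes the proof.
\end{proof}

\end{document}
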